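# Greedy Pivot Rules on Random Linear Programs with Many Variables and Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair showed that when the rows of a linear program with $m$ constraints and $n$ variables are independently and randomly ordered, a simplex method that avoids dominated columns averages at most a power of $\ln n$ pivots for fixed $m$. He noted that the largest reduced cost and maximum increase rules do not avoid such columns. We show that the first rule still averages $O((\ln n)^{m^2})$ pivots. In contrast, for $8\le m\le n^{1/200}$ there is a distribution with independent entries, depending on $m$ and $n$, under which the maximum increase and steepest edge rules take $n^{\Omega(m)}$ pivots with probability tending to one.

## 1. Introduction

Smale [2,3] bounded the expected number of pivots of one version of the simplex algorithm by a power of $\ln n$, for a fixed number $m$ of constraints. Blair [1] showed that two properties suffice for such a bound: the rows of the data are independently and randomly ordered, and no dominated column ever enters the basis. He also gave an example in which the largest reduced cost rule enters a dominated column. A footnote adds that the maximum increase rule does the same, and withdraws an earlier claim to the contrary.

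The example shows that the proof does not cover these two rules. We ask whether the theorem is nevertheless true for them. For the largest reduced cost rule it is, by a short argument. For the maximum increase rule it is false, and it is false for steepest edge too. Under a suitable distribution, depending on $m$ and $n$, both take $n^{\Omega(m)}$ pivots. Up to a constant factor in the exponent, this is the total number of bases.

Exponential examples for these rules are due to Jeroslow [4] and Goldfarb and Sit [5]; see also [6,7,8]. They use deterministic data and a growing number of constraints. Ashutosh et al. [9] obtain a bound of the form $n^{\Omega(m)}$ for a specially designed rule on Markov decision processes. We know of no earlier lower bound for either of our rules in Blair's model.

## 2. Statement of the Problem

We reverse the signs of the constraints in [1] and write

$$\max cx,\qquad Ax\le b,\qquad x\ge 0\qquad [\,b\in\mathbb R^m,\ c\in\mathbb R^n\,].\tag{2.1}$$

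The vector $b\ge0$ is fixed, and the algorithm starts from the slack basis. Blair's hypothesis on the random data is:

> **(2.2)** The entries within each row of $\binom cA$ are distinct with probability one, and the $m+1$ permutations which sort these rows are independent and uniformly distributed.

This holds if all entries are independent and the entries of each row have a common density. Column $j'$ *dominates* column $j$ if $c_{j'}\ge c_j$ and $a_{ij'}\le a_{ij}$ for all $i$.

At a feasible basis, raising a nonbasic variable moves the solution along an edge. The variable is *improving* if its reduced cost is positive. Its *increase* is then the gain in the objective over the whole edge. Its *slope* is the gain per unit of Euclidean length, measured in the space of all $n+m$ variables, slacks included. The *largest reduced cost*, *maximum increase* and *steepest edge* rules enter an improving variable of largest reduced cost, increase and slope respectively. Our lower bounds hold however ties are broken.

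## 3. Idea of the Proof

In the example of [1, Section 3], the dual prices after two pivots are $(-1,2,0)$. The dominated column is preferred only because a price is negative. Allowing for the signs of the prices gives our first result.

**Theorem 3.1:** Fix $m$ and assume (2.2). If ties in the ratio test are broken so that no basis recurs, the largest reduced cost rule makes an expected $O((\ln n)^{m^2})$ pivots. The implied constant depends only on $m$.

*Proof:* Call a column *exposed* if it is undominated after the signs of some rows of $A$ are reversed. A column of $A$ which enters at prices $y$ maximizes $c_j-\sum_i y_ia_{ij}$ over all $j$. Reversing the rows with $y_i<0$ shows that it is exposed. If there are $U$ exposed columns, the number of pivots is therefore at most $\sum_{r\le m}\binom Ur\binom mr$.

The law of $U$ depends only on the row orders, so we may take the columns to be independent uniform points of a cube. Among $j$ such points in dimension $m+1$, the expected number of undominated ones is at most $(1+\ln j)^m$ [10]. As in Devroye [11], place any $r$ specified columns in disjoint groups of $\lfloor n/r\rfloor$ columns each. An exposed column is exposed within its group, and the groups are independent. Hence

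$$\mathbb E\binom Ur\le\binom nr\left(\frac{2^m(1+\ln n)^m}{\lfloor n/r\rfloor}\right)^r=O((\ln n)^{mr}).$$

QED

**Theorem 3.2:** Let $m\ge8$, $n\ge2$ and $\omega=m\ln n$, and suppose $n\ge\omega^{60}$. There are a vector $b>0$ and a density for each row of $\binom cA$, all depending on $m$ and $n$, with the following property. If the entries are drawn independently from these densities, then with probability at least $1-6/\omega$ the maximum increase and steepest edge rules each make at least

$$\left(n/\omega^{60}\right)^{(\lfloor m/4\rfloor-1)/5}\tag{3.1}$$

pivots.

For fixed $m$, (3.1) is $n^{m/20-O(1)}$, while Theorem 3.1 applies to the same distribution. For large $n$ and $8\le m\le n^{1/200}$ we have $\omega^{60}\le n^{1/2}$, so (3.1) is at least $n^{m/110}$. There are at most $(n+1)^m$ bases. In this whole range, then, the worst expected number of pivots allowed by (2.2) is $n^{\Theta(m)}$ for both rules.

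To see why these rules differ from the first, suppose some basic variable is very small. Suppose also that entering a column $a$ changes this variable at rate $\Delta(a)$ and the objective at a rate close to $-\Delta(a)$, where $\Delta$ is affine. Columns with $\Delta>0$ are not improving. Columns with $\Delta<0$ are stopped almost at once by the ratio test. The maximum increase rule therefore prefers any column on the hyperplane $\Delta=0$ that offers a modest gain. So does steepest edge, if the small variable is heavily weighted.

The columns on a hyperplane need not be exposed, and we can prescribe a power of $n$ of them. In section 4 we construct the columns to be prescribed. In section 5 we make a random matrix contain them, and lead the algorithm to a basis at which it ignores the rest.

## 4. A Sparse Program with Long Paths

The embedding in section 5 distorts lengths, so we need a variant of steepest edge.

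**Definition 4.1:** For an improving edge, let $d$ be the change in the non-slack variables per unit gain in the objective, and let $\Sigma d$ be the sum of its coordinates. For $\tau\ge0$, the *$\tau$-rule* chooses an edge minimizing

$$F_\tau(d)=\|d\|^2+(\tau+\Sigma d)^2 .$$

**Theorem 4.2:** For all integers $\ell,N\ge1$ there is a program $Q_\ell$ of the form (2.1), with $4\ell$ constraints and $\ell(4N+4)$ distinct columns, such that:

(i) the right-hand side is positive, the feasible region is bounded, and no feasible basis is degenerate;

(ii) each column has at most four nonzero entries, counting the objective;

(iii) the maximum increase rule and every $\tau$-rule make at least $N^\ell$ pivots.

The program is built from blocks, nested in the manner of the deformed products of [6]. Each block is a small Markov decision process, as in [7,9]. The devices of hiding a long step behind a short one, and of steering steepest edge by scaling, go back to [4] and [5].

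Let $K=4N+4$ and $0<\epsilon\le1/4$. Put $q_t=\epsilon^{K+2-t}$ for $1\le t\le K$. Put $E_0=q_1^4$ and $E_t=E_{t-1}q_t/\epsilon$. Then

$$q_tE_{t-1}=\epsilon E_t,\qquad \epsilon^KE_{t-1}\le E_t\le\epsilon E_{t-1},\qquad q_{t+4}=\epsilon^{-4}q_t .\tag{4.1}$$

A *block* has nonnegative variables $u_1,\dots,u_K$ and four rows, indexed modulo 4, with slacks $s_i$:

$$\max\sum_t(1-E_t-q_t)u_t,\qquad s_i+\sum_{t\equiv i}u_t=\beta_i+\sum_{t\equiv i+1}q_tu_t .\tag{4.2}$$

The right-hand side depends on a parameter $z\in[0,1]$:

$$\beta_0=(1+z)/5,\qquad \beta_2=(2-z)/5,\qquad \beta_1=\beta_3=\epsilon^{K+1}.$$

Adding the rows shows that the feasible region is bounded and that the objective is at most $\sum\beta_i<1$.

Say that row $i$ *owns* $s_i$ and the $u_t$ with $t\equiv i$. In a feasible solution every row owns a positive variable. Conversely, since $0<q_t<1$, any choice of one owned variable per row is a basis with positive solution. These choices are thus exactly the feasible bases, for every $z$, and a pivot exchanges two variables of the same row.

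Write the dual price of row $i$ as $1-e_i$. Then

$$e_i=1\ \text{ if $s_i$ is basic},\qquad e_t=E_t+q_te_{t-1}\ \text{ if $u_t$ is basic},\tag{4.3}$$

with subscripts of $e$ read modulo 4. These equations define a contraction preserving $[0,1]^4$, so $0<e_i\le1$ and no slack is ever improving. The reduced cost of $u_t$ is $e_t-E_t-q_te_{t-1}$. The objective equals $\sum\beta_i(1-e_i)$, and its derivative in $z$ is

$$\sigma=(e_2-e_0)/5 .$$

For $0\le t\le K$, let $\pi_t$ be the basis consisting of the $u_r$ with $\max(1,t-3)\le r\le t$ and the slacks of any remaining rows.

**Lemma 4.3:** The following hold at $\pi_t$.

(i) If $t\ge4$ and $u_r$ is basic, then $E_r\le e_r\le2E_r$.

(ii) Every improving variable is a $u_r$ with $r>t$, and has $r\equiv t+1$ if $t\ge4$. If $t<K$, then $u_{t+1}$ is improving.

(iii) Let $t\ge4$. Then $\sigma>0$ if $t\equiv0,1$, and $\sigma<0$ if $t\equiv2,3$. If $t<K$ is even, the pivot to $\pi_{t+1}$ has increase at most $40\epsilon|\sigma|$.

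*Proof:* (i) By (4.1), the contraction (4.3) maps the stated box into itself.

(ii) For $t<4$ the claims follow from $E_{t+1}+q_{t+1}<1$. Let $t\ge4$, let $u_r$ be basic, and let $r'\equiv r$. If $r'<r$, then $E_{r'}>2E_r$, so $u_{r'}$ is not improving. If $r'>r\ge t-2$, then

$$q_{r'}e_{r-1}\ge\epsilon^{-4}q_rE_{r-1}=\epsilon^{-3}E_r>2E_r ,$$

with the same conclusion. Finally, $E_{t+1}+q_{t+1}e_t\le2E_{t+1}<E_{t-3}$.

(iii) Let $r$ be the even one of $t-1,t$. By (i), $e_{r-2}-e_r\ge E_{r-2}/2$. This gives the signs, and gives $|\sigma|\ge E_{t-2}/10$ for even $t$.

The pivot lowers $e_{t-3}$ by at most $2E_{t-3}$. By (4.3) it lowers each of the other three $e_i$ by at most $2q_{t-2}E_{t-3}=2\epsilon E_{t-2}$. Row $t-3$ is odd, so the increase is at most

$$2\epsilon^{K+1}E_{t-3}+2\epsilon E_{t-2}\le4\epsilon E_{t-2}.$$

QED

**Lemma 4.4:** Start a block at $\pi_0$ and make maximum increase pivots, allowing $z$ to change between pivots. Then the block passes through $\pi_5,\pi_6,\dots,\pi_K$ consecutively.

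*Proof:* When the basic variable of row $i$ is replaced, the other three $e$'s are fixed nondecreasing functions of $e_i$. The best replacement in row $i$ is therefore the one giving the least $e_i$, whatever $z$ is.

Suppose row $i-1$ holds $u_r$, and that putting $u_{r+1}$ in row $i$ produces some $\pi_t$ with $t\ge4$. We claim that $u_{r+1}$ is the best replacement. It gives $e_i\le2E_{r+1}$. The slack gives $e_i=1$, an earlier variable gives $e_i\ge\epsilon^{-4}E_{r+1}$, and a later one gives $e_i\ge q_{r+5}E_r=\epsilon^{-3}E_{r+1}$. This proves the claim. With Lemma 4.3(ii), it shows that $\pi_t$ is followed by $\pi_{t+1}$ for $t\ge4$.

It remains to treat the first four pivots. While some slack is basic, (4.3) gives $e_i\ge q_1^3$ for all $i$. For $e\ge q_1^3$, the first variable of each row uniquely minimizes $E_r+q_re$, because for $r'\equiv r$ and $r'>r$,

$$(q_{r'}-q_r)e\ge q_1^4>E_r .$$

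So a row holding its first variable has no improving variable. If row $i$ and another row both hold slacks, then $e_{i-1}$ is unaffected by a pivot in row $i$, and the first variable of row $i$ is its best replacement.

The first three pivots thus enter three of $u_1,\dots,u_4$. By the claim, the fourth leads to $\pi_5$ if $u_1$ is the missing one, and to $\pi_4$ otherwise. QED

*Proof of Theorem 4.2:* Let $Q_0$ be the empty program, with objective $z_0=0$. To form $Q_{\ell+1}$, adjoin to the constraints of $Q_\ell$ a new block with $z=z_\ell$. Let $z_{\ell+1}\in[0,1]$ be the objective of the new block. Choose its $\epsilon$ so that $40\epsilon$ is less than every positive difference between values of $z_\ell$ at vertices of $Q_\ell$. As the new variables of the program we use $x_t=w_tu_t$, with weights $w_t>0$ chosen below.

Every row still owns a positive variable in each feasible solution. Hence the feasible bases of $Q_{\ell+1}$ are the pairs of feasible bases of $Q_\ell$ and of the new block, and (i) holds. A column has entries only in two rows of its own block, and either in two rows of the next block or in the objective. This gives (ii).

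An *outer* pivot is a pivot of the new block, and leaves the old variables fixed. An *inner* pivot is a pivot of $Q_\ell$, and changes the objective by $\sigma$ times the change in $z_\ell$.

Call a feasible basis of $Q_\ell$ *at rest* if $z_\ell=0$. For $\ell\ge1$ this means that its last block is at $\pi_0$. We prove by induction that (iii) holds from every basis at rest. We first show that, started at rest in $Q_{\ell+1}$, each of our rules has three properties.

- **(A)** The new block passes through $\pi_5,\dots,\pi_K$.
- **(B)** At $\pi_t$ with $t\ge6$ even, an improving inner pivot is preferred to every outer pivot.
- **(C)** At $\pi_t$ with $t\ge8$ and $t\equiv0$, the inner pivots are chosen as the maximum increase rule, or some $\tau'$-rule, chooses them in $Q_\ell$.

For the maximum increase rule the weights are irrelevant. Properties (A)–(C) follow from Lemma 4.4, Lemma 4.3(iii) and the choice of $\epsilon$.

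For the $\tau$-rules, choose $w_1,\dots,w_K$ in succession. Suppose $u_r$ is improving at $\pi_t$, so that $r>t$. In its direction $d$, one coordinate is a positive multiple of $w_r$ and the others involve only $w_1,\dots,w_t$. The improving inner edges at $\pi_t$, and the edges of improving $u_{r'}$ with $r'<r$, have finitely many directions $d'$, none involving $w_r$ or a later weight. Take $w_r$ so large that, in all these cases,

$$\|d\|>\|d'\|\qquad\text{and}\qquad\Sigma d>|\Sigma d'| .$$

Then $F_\tau(d)>F_\tau(d')$ for every $\tau\ge0$. So inner pivots come first, and the outer pivots enter $u_1,u_2,\dots$ in order. This gives (A) and (B).

At $\pi_t$ with $t\equiv0$ and $t\ge4$, equation (4.2) gives

$$\frac{\partial u_t}{\partial z}=\frac{1-q_{t-3}q_{t-2}}{5(1-q_{t-3}q_{t-2}q_{t-1}q_t)}>0 .$$

Let $v$ be the derivative of $(x_1,\dots,x_K)$ in $z$ at this basis. When choosing $w_t$, we may also require $\Sigma v\ge0$. An improving edge of $Q_\ell$ with direction $d'$ has direction $(d',v)/\sigma$ in $Q_{\ell+1}$, and

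$$F_\tau\big((d',v)/\sigma\big)=\sigma^{-2}\big(F_{\tau'}(d')+\|v\|^2\big),\qquad \tau'=\sigma\tau+\Sigma v\ge0 .$$

This gives (C).

For $Q_1$, property (A) gives at least $K-5\ge N$ pivots. For the inductive step, let $t$ be one of the $N$ numbers $6,10,\dots,K-2$. At $\pi_t$ we have $\sigma<0$, so by (B) the inner pivots continue until $z_\ell=0$. At $\pi_{t+1}$ we still have $\sigma<0$, and no inner pivot is improving. At $\pi_{t+2}$, by (B) and (C), the rule solves $Q_\ell$ from rest, which takes at least $N^\ell$ pivots. The total is at least $N^{\ell+1}$. QED

## 5. Hiding a Program in a Randomly Generated Matrix

Let $Q$ be a program

$$\max\gamma x,\qquad Gx\le h,\qquad x\ge0,$$

with $k$ constraints and $D$ distinct columns, satisfying Theorem 4.2(i). We reproduce its pivots in a random program with $k+4$ constraints.

Multiplying a constraint, the objective, or the whole vector $h$ by a positive constant does not affect the maximum increase rule or the 0-rule. Neither does adjoining a constraint, numbered 0, which is never tight. Call $a=(a_0,\dots,a_k,a_*)$ a *pattern* if each $a_i$ is zero or an entry of row $G_i$, and $a_*$ is zero or an entry of $\gamma$. Put

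$$\Delta(a)=1+a_*-\sum_{i=0}^ka_i .$$

**Lemma 5.1:** After changes of these kinds we may assume:

(i) $1/2>h_0>h_1>\dots>h_k>0$, and every feasible $x$ has $G_0x<h_0$ and $\sum x_j<1$;

(ii) the patterns with $\Delta(a)=0$ are exactly the columns $(g_{0j},\dots,g_{kj},\gamma_j)$ of $Q$.

*Proof:* Multiply constraint $i$ by $\lambda_i>0$ and the objective by $\lambda_*>0$, within the open set where the new right-hand sides are strictly decreasing. In terms of the scaled data, put

$$g_{0j}=1+\gamma_j-\sum_{i=1}^k g_{ij}.$$

For each way of choosing a pattern, $\Delta$ is an affine function of $\lambda$. If $a_0=0$ is chosen, its constant term is 1. If $a_0=g_{0j}$ is chosen, it vanishes identically only when the pattern is column $j$. Avoiding finitely many hyperplanes gives (ii). For (i), take $h_0$ large and then multiply $h$ by a small constant. QED

Put $h_{k+1}=h_k/2$ and $h_{k+2}=0$. We first study an idealized program with positive parameters $\mu,\theta,\eta,W$. Its nonnegative variables are $p$, one $x_a$ for each pattern, and $\xi_0,\dots,\xi_{k+1}$. Write $S=p+\sum_ax_a$. The program is

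$$\begin{aligned}
\max\ \ &S-\theta\textstyle\sum_i\xi_i\\
&S-\textstyle\sum_aa_ix_a-\xi_i\le1-h_i&&(\text{rows }i=0,\dots,k)\\
&\mu S+\textstyle\sum_ax_a-\xi_{k+1}\le\mu(1-h_{k+1})&&(\text{row }k+1)\\
&\textstyle\sum_i\xi_i+\sum_aa_*x_a\le h_0+\dots+h_k+\mu h_{k+1}&&(\text{row }k+2)\\
&S\le1+\eta&&(\text{row }k+3).
\end{aligned}\tag{5.1}$$

Its feasible region is bounded. Let $s_i$ be the slack of row $i$. In measuring lengths for (5.1), we multiply $s_{k+1}$ by $W/\mu$ and $s_{k+3}$ by $W$, and we omit the $\xi_i$. Every edge still has positive length, since the $\xi_i$ are determined by the other variables.

For $0\le i\le k+2$, let $B_i$ consist of $p$, the $\xi_r$ with $r<i$, and the $s_r$ with $r>i$. This is a nondegenerate feasible basis with $S=1-h_i$.

For a feasible basis $B$ of $Q$, with constraints $1,\dots,k$, let $\hat B$ consist of:

- the $x_a$ corresponding to its basic columns;
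- the $\xi_i$ corresponding to its basic slacks;
- $p$, $\xi_0$, $\xi_{k+1}$ and $s_{k+3}$.

The slack basis of $Q$ corresponds in this way to $B_{k+2}$.

**Lemma 5.2:** The parameters can be chosen so that the following hold in (5.1), for both the maximum increase and steepest edge rules.

(i) From the slack basis, the rule passes through $B_0,\dots,B_{k+2}$, with a unique best variable at each step.

(ii) Each $\hat B$ is a nondegenerate feasible basis at which $s_{k+2}$ has negative reduced cost. If $B$ is not optimal, the best pivots at $\hat B$ correspond exactly to the best pivots at $B$, under the maximum increase rule or the 0-rule respectively.

*Proof:* Let $M\ge1$ bound the absolute values of the entries of all patterns. Fix $\mu$ with

$$M\mu<\tfrac14\min_{0\le i\le k}(h_i-h_{i+1}),$$

so that $M\mu<1/8$. We will take $\theta\le1/(2k+4)$ and $W\ge k+2$.

(i) At the slack basis, the improving variables are $p$ and the $x_a$, all with reduced cost 1.

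At $B_i$ with $i\le k$, the price is $\theta$ for rows $r<i$, is $1-i\theta$ for row $i$, and is zero for the other rows. So $\xi_i$ has reduced cost at least $1/2$, each $x_a$ has reduced cost at most $M$, and no other variable is improving.

At these bases the intended variable, $p$ or $\xi_i$, raises $S$ at unit rate. Its increase is $1-h_0$ or at least $(h_i-h_{i+1})/2$ respectively. Per unit of $S$, its edge has squared length at most

$$2W^2+(k+2)^2\le4W^2 ,$$

so its slope is at least $1/(4W)$.

By contrast, row $k+1$ stops any $x_a$ before it reaches $\mu$, so its increase is at most $M\mu$. Its edge changes $S$ at rate 1 or $a_i$, and so lowers $s_{k+1}$ at rate at least $1/2$. Its slope is therefore at most $2M\mu/W<1/(4W)$. The intended variable wins under both rules.

At $B_{k+1}$, rows $0,\dots,k$ have price $\theta$, and row $k+1$ has price

$$y=\frac{1-(k+1)\theta}{\mu}\ge\frac1{2\mu}.$$

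The reduced cost of $x_a$ is $\theta\sum_{r\le k}a_r-y<0$. Thus $\xi_{k+1}$ is the only improving variable, and it leads to $B_{k+2}$.

(ii) Put $\nu=k+1+\mu$. Adding rows $0,\dots,k+2$ gives

$$\nu(S-1)=-\sum_a\Delta(a)x_a-\sum_{r\le k+2}s_r .\tag{5.2}$$

Consider the face on which $s_0,\dots,s_{k+2}$ and all $x_a$ with $\Delta(a)\ne0$ vanish. By Lemma 5.1(ii), the remaining $x_a$ are the variables $x_j$ of $Q$. On this face $S=1$, and

$$\xi_i=h_i-G_ix\ \ (i\le k),\qquad \xi_{k+1}=\mu h_{k+1}+\sum x_j,\qquad p=1-\sum x_j,\qquad s_{k+3}=\eta .$$

Conversely, every feasible $x$ for $Q$ defines a point of the face by these formulas, with $p,\xi_0,\xi_{k+1}$ positive. By row $k+2$, the objective there is a constant plus $\theta\gamma x$.

Hence $\hat B$ is a nondegenerate feasible basis, and its edges within the face correspond to the edges of $Q$ at $B$. Increases are multiplied by $\theta$, and an improving edge with direction $d$ in $Q$ has slope $\theta/\sqrt{F_0(d)}$.

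The other nonbasic variables are the $x_a$ with $\Delta(a)\ne0$ and the slacks $s_0,\dots,s_{k+2}$. Assign $\Delta=1$ to these slacks. By (5.2), entering any of these variables changes $S$ at rate $-\Delta/\nu$. Its reduced cost is thus $-\Delta/\nu+\theta\rho$, where $\rho$ does not depend on $\theta$, $\eta$ or $W$. There are finitely many cases. Choose $\theta$ so small that $|\theta\rho|<|\Delta|/\nu$ in all of them.

Variables with $\Delta>0$ now have negative reduced cost. A variable with $\Delta<0$ has reduced cost at most $2|\Delta|/\nu$, and lowers $s_{k+3}$ from $\eta$ at rate $|\Delta|/\nu$. Its increase is at most $2\eta$ and its slope at most $2/W$. For small $\eta$ and large $W$, these are less than the increase and slope of every improving edge within the face. QED

We now define the random program, with $m=k+4$ and $\omega=m\ln n$. Its right-hand side is that of (5.1). Its entries are drawn independently as follows, where $T$ is a large number and the usual entry takes the remaining probability.

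| Row | Usual entry | Unusual entries (probability) |
|---|---|---|
| objective | $-\theta T$ | $1$ $\ (\omega^{-3})$ |
| $i=0,\dots,k$ | $1$ | marker $-T$ $\ (\omega/n)$; datum $1-g_{ij}$ $\ (\omega^{-9}/D$ for each $j)$ |
| $k+1$ | $1+\mu$ | marker $-T$ $\ (\omega/n)$; $\mu$ $\ (\omega^7/n)$ |
| $k+2$ | $T$ | $0$ $\ (\omega^{-3})$; datum $\gamma_j$ $\ (\omega^{-9}/D$ for each $j)$ |
| $k+3$ | $1$ | none |

We then multiply rows $k+1$ and $k+3$, including their right-hand sides, by $W/\mu$ and $W$. Finally we add independent noise, uniform on $[-\zeta,\zeta]$, to every entry of $c$ and $A$. The entries of each row now have a common density.

Call a draw from the table *good* if:

- **(a)** no column has a marker together with another unusual entry;
- **(b)** no column has the entry $\mu$ of row $k+1$ together with a datum;
- **(c)** each of rows $0,\dots,k+1$ contains a marker, and the columns of (5.1) belonging to $p$ and to the $D$ variables of $Q$ all occur.

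**Lemma 5.3:** If $T$ is large enough, and then $\zeta$ is small enough, the following holds for every good draw. The maximum increase rule reproduces a complete run of the maximum increase rule on $Q$, and the steepest edge rule reproduces a complete run of the 0-rule on $Q$.

*Proof:* First take $\zeta=0$. By (a) and (b), there are finitely many possible columns, of three kinds.

1. A column with no marker, and with unusual entries in both the objective and row $k+2$, is exactly the column of $p$ or of some $x_a$.
2. A column with a marker in row $i$, divided by $T$, tends to the column of $\xi_i$ as $T\to\infty$.
3. Any other column, divided by $T$, tends to the zero column with cost $-\theta$, or to the column of $s_{k+2}$ with cost $0$ or $-\theta$.

Dividing a column by $T$ does not alter increases. It does not alter slopes either, provided the new variable is given weight $1/T$ in lengths. In the limit we obtain the lengths specified for (5.1).

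Consider the finitely many bases at which Lemma 5.2 prescribes a pivot. They are nondegenerate, so for large $T$ they remain nondegenerate and feasible, and their tableaux converge. A column whose limiting reduced cost is negative is eventually not improving.

For any other column of the first two kinds, or any slack, the limiting edge is bounded and has positive length. Its increase and slope, taken as zero when it is not improving, therefore converge to their values in (5.1).

A column of the third kind has negative limiting reduced cost, except when it tends to the column of $s_{k+2}$ with cost 0 and $s_{k+2}$ is basic. In that case its limiting edge is bounded, has positive length, and has zero gain. Its increase and slope tend to zero.

For large $T$, then, the best variables of Lemma 5.2 still strictly outrank all the others, and they lead to the same bases. By (c) they are all available. A repeated copy of a basic column has reduced cost zero and is not chosen.

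Now fix $T$. Row $k+3$ makes every edge bounded, and every edge has length at least 1 per unit of the entering variable. Increases and slopes at these bases are therefore continuous in the entries. For small $\zeta$ the strict inequalities and the leaving variables persist, and the noise only breaks ties among the best variables. QED

*Proof of Theorem 3.2:* Put

$$k=m-4,\qquad \ell=\lfloor m/4\rfloor-1,\qquad N=\lfloor(n/\omega^{57})^{1/5}\rfloor .$$

Since $n\ge\omega^{60}$, we have $N^5\ge n/\omega^{60}$. Let $Q$ be the program $Q_\ell$ of Theorem 4.2, padded to $k$ constraints with rows $0\le1$. Then $D\le8\ell N\le\omega N$, so $D^5\le n/\omega^{52}$. By Lemma 5.3, a good draw forces at least $N^\ell$ pivots under either rule, and $N^\ell$ is at least (3.1). It remains to estimate the probability of a good draw.

A given column has an unusual entry with probability at most

$$2\omega^{-3}+m\omega^{-9}+m\omega/n+\omega^7/n\le4\omega^{-3}.$$

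So (a) fails with probability at most $m\omega\cdot4\omega^{-3}\le4/\omega$. Likewise (b) fails with probability at most $\omega^7\cdot m\omega^{-9}\le1/\omega$.

Any specified set of rows of a column is entirely usual with probability at least $1/2$. Hence each pure marker column has probability at least $\omega/(2n)$. The column of $p$ has probability at least

$$\tfrac12\,\omega^{-6}\cdot\omega^7/n=\omega/(2n).$$

By Theorem 4.2(ii), a column of $Q$ requires at most five data, including the one in row 0. It also requires at most two entries of probability $\omega^{-3}$. Its probability is at least

$$\tfrac12\,\omega^{-6}\,(\omega^{-9}/D)^5\ge\omega/(2n).$$

So one of these required columns is missing with probability at most

$$(D+m)e^{-\omega/2}\le2n^{1-m/2}\le1/\omega .$$

The three failure probabilities total at most $6/\omega$. QED

## 6. Concluding Remarks

Blair's bound covers any rule which is run after the dominated columns have been deleted [1, (3.3b)]. Theorem 3.2 shows that for the maximum increase and steepest edge rules this deletion can reduce $n^{\Omega(m)}$ pivots to a power of $\ln n$. By Theorem 3.1, the largest reduced cost rule has a polylogarithmic bound without it.

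At the end of [1], Blair suggests testing for dominance again during the run, and allowing a multiple of one column to dominate another. These tests are not a substitute for the initial one. If a positive multiple of one tableau column dominates another improving column, the first has at least as large an increase. Up to ties, the maximum increase rule therefore passes both tests in the current tableau at every iteration, yet it can take $n^{\Omega(m)}$ pivots.

Our densities are sharply peaked, differ from row to row, and depend on $n$. This is allowed by (2.2), and the bounds of Blair and of Theorem 3.1 are uniform over such densities. But we prove no lower bound for uniform or Gaussian entries, or for the smoothed complexity of these rules, which was raised in [12]. The steepest edge result also uses the convention that slacks count toward the length of an edge.

It would be interesting to know whether one distribution can give polynomial growth for all $n$, and how far the constant $1/20$ in the exponent can be raised toward its upper limit of 1.
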